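# Non-negative unbiased variance estimators for two-sample U-statistics: a saddle point criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of the Mann-Whitney statistic has an unbiased estimator which is never negative, while for many other U-statistics the unbiased estimator can be negative. We determine all two-sample kernels $h(x,y)$ for which a non-negative unbiased variance estimator exists at all sample sizes. It exists if and only if every $2\times2$ matrix of kernel values has a saddle point, and this holds if and only if the U-statistic is asymptotically normal under all distributions for which it has a finite positive variance. For every other kernel there are distributions under which the unbiased estimator is negative with limiting probability $1-e^{-1/2}\approx0.39$. Among rules which score each pair as a win, a tie or a loss, the criterion selects exactly the Gehan-Mantel rules for interval-censored data. Among statistics built from componentwise comparisons of untied multivariate data, it selects only the Mann-Whitney statistic of a single component. Finally, the covariance matrix of the estimated relative effects of $a$ samples has an unbiased and non-negative definite estimator if and only if $a\le3$.

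## 1 Introduction

The Mann-Whitney statistic is the mean of all comparisons between the observations of two independent samples. Unbiased estimators of its variance were given by Sen (1967) and Hilgers (1981) for continuous distributions and by Bamber (1975) for arbitrary distributions. They are differences of sums of squares, and Shirahata (1993) raised the question whether they can be negative. Brunner and Konietschke (2024) expressed Bamber's estimator by placements and found that it is non-negative and satisfies an empirical Birnbaum-Klose inequality.

The same construction yields an unbiased variance estimator for any mean of pairwise comparisons. Such means occur with censored times (Gehan, 1965; Mantel, 1967), prioritized outcomes (Buyse, 2010; Pocock et al., 2012), several diagnostic markers (DeLong et al., 1988) and factorial designs (Brunner et al., 2017). In general the estimator can be negative (see, e.g., Wang and Lindsay, 2014). The same difficulty is familiar from variance components (LaMotte, 1973) and from two-way clustering (Cameron et al., 2011). The usual remedies are truncation at zero and estimators of the DeLong type, and both give up unbiasedness. To our knowledge, it has not been determined when this sacrifice is necessary.

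Our aim is to answer this question for all two-sample kernels $h(x,y)$. Brunner and Konietschke (2024, Appendix) observe that if two disjoint pairs have positive counts, then so has one of the two crossed pairs. We show that this property, required at every level of the kernel, is necessary and sufficient. It is the condition under which Shapley (1964) proved that a matrix game has a pure saddle point, and matrices of this kind were studied further by Gurvich and Libkin (1990). For kernels which are monotone in one argument, non-negativity can be deduced from Chebyshev's sum inequality, or from the monotone column permanent theorem of Brändén et al. (2011). Neither argument covers the general case, for which we prove a new inequality between the entries and the margins of a matrix.

The model and the unbiased estimator are introduced in Sect. 2. Sect. 3 contains the criterion and its versions for one and for several samples. It is applied to statistics from the literature in Sect. 4, and numerical examples follow in Sect. 5. The longer proofs are collected in the Appendix.

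## 2 Statistical model and notations

### 2.1 Kernels and placements

Let $X_{ik}\sim F_i$, $k=1,\dots,n_i$, $i=1,2$, be independent observations in measurable spaces $\mathcal X_i$ with measurable singletons. Let $n_i\ge2$, $m=\min\{n_1,n_2\}$ and $d_N=n_1(n_1-1)n_2(n_2-1)$. For a measurable kernel $h:\mathcal X_1\times\mathcal X_2\to\mathbb R$ put
$$h_{k\ell}=h(X_{1k},X_{2\ell}),\qquad \theta=E(h_{11}),\qquad \hat\theta=\frac1{n_1n_2}\sum_{k,\ell}h_{k\ell}.$$
The Mann-Whitney statistic belongs to the count function $c(x,y)$, which equals $1$, $\frac12$ or $0$ according as $x<y$, $x=y$ or $x>y$.

With the centered values $w_{k\ell}=h_{k\ell}-\hat\theta$, define
$$Q_1^2=\sum_k\Big(\sum_\ell w_{k\ell}\Big)^2,\qquad Q_2^2=\sum_\ell\Big(\sum_k w_{k\ell}\Big)^2,\qquad Q_3^2=\sum_{k,\ell}w_{k\ell}^2 .$$
For $h=c$, the first two are the sums of squares of the centered placements.

### 2.2 The variance and its unbiased estimator

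Assume $E(h_{11}^2)<\infty$. Write $h(x,y)=\theta+g_1(x)+g_2(y)+g_{12}(x,y)$ for the Hoeffding decomposition, and let $\sigma_1^2,\sigma_2^2,\sigma_{12}^2$ be the variances of the last three terms. Then
$$\sigma_N^2=\operatorname{Var}(\hat\theta)=\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2}+\frac{\sigma_{12}^2}{n_1n_2}.\tag{2.1}$$
Kernel values from disjoint pairs are independent. Hence
$$\hat\sigma_N^2=\hat\theta^2-\frac1{d_N}\sum_{k\ne k'}\sum_{\ell\ne\ell'}h_{k\ell}h_{k'\ell'}\tag{2.2}$$
is unbiased for $\sigma_N^2$. Each pair is disjoint from the same number of pairs, and the $w_{k\ell}$ sum to zero. Therefore
$$d_N\,\hat\sigma_N^2=-\sum_{k\ne k'}\sum_{\ell\ne\ell'}w_{k\ell}w_{k'\ell'}=Q_1^2+Q_2^2-Q_3^2.\tag{2.3}$$
For $h=c$ this is Bamber's estimator. The DeLong estimator
$$\hat\sigma_{DL}^2=\frac1{d_N}\Big[\Big(1-\frac1{n_2}\Big)Q_1^2+\Big(1-\frac1{n_1}\Big)Q_2^2\Big]$$
is always non-negative, but has the bias $\sigma_{12}^2/(n_1n_2)$.

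Throughout, "unbiased" means unbiased for all distributions with $E(h_{11}^2)<\infty$. The following consequence of the uniqueness theorem of Halmos (1946) reduces the existence question to (2.2).

**Lemma 2.1.** *For given $n_1,n_2$, a non-negative unbiased estimator of $\sigma_N^2$ exists if and only if $\hat\sigma_N^2\ge0$ for all samples of these sizes.*

*Proof.* Average a non-negative unbiased estimator over all permutations within the samples, and subtract $\hat\sigma_N^2$. The difference is symmetric and has expectation zero. On fixed finite supports, this expectation is a polynomial which is homogeneous of degree $n_i$ in the probabilities of $F_i$. Its coefficients are positive multiples of the values of the difference, so these values vanish. The converse is trivial. ∎

The same proof applies to any number of samples. Applied to quadratic forms, it also covers non-negative definite estimators of covariance matrices.

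## 3 Derivation of the criterion

### 3.1 Notations and basic results

**Definition 3.1.** Points $x,x'\in\mathcal X_1$ and $y,y'\in\mathcal X_2$ form a *checkerboard* if
$$\min\{h(x,y),h(x',y')\}>\max\{h(x,y'),h(x',y)\}.\tag{3.1}$$
A kernel without checkerboards is called a *saddle kernel*.

A $2\times2$ matrix has a saddle point, that is, an entry minimal in its row and maximal in its column, unless both entries of one diagonal exceed both entries of the other. This explains the name.

A set $B\subset\mathcal X_1\times\mathcal X_2$ is a *Ferrers relation* if $(x,y),(x',y')\in B$ implies $(x,y')\in B$ or $(x',y)\in B$. The complement of a Ferrers relation is again one. Clearly, $h$ is a saddle kernel if and only if all sets $\{h>t\}$ are Ferrers relations.

We call a kernel *monotone* in an argument if, for any two values of this argument, the difference of the kernel values does not take both signs as the other arguments vary. The following are saddle kernels:

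- (a) kernels which are monotone in one argument;
- (b) kernels equal to $f(x)$ for $x<y$ and to $g(y)$ for $x\ge y$, with arbitrary $f$ and $g$;
- (c) ratios $[f_1(x)+f_2(y)]/[f_3(x)+f_4(y)]$ with positive denominator.

In (b), every $2\times2$ matrix has a constant row or column. In (c), every level set has the form $\{f(x)<g(y)\}$. In general, these two types are monotone in neither argument.

First consider the effect of a checkerboard. Let the observations take only the four values in (3.1), and code them by $u=1\{X_1=x\}$ and $v=1\{X_2=y\}$. Then, for some constant $\kappa$,
$$h=\kappa+\gamma(u-p_1)(v-p_2),\tag{3.2}$$
where $\gamma=h(x,y)+h(x',y')-h(x,y')-h(x',y)$ and
$$p_1=\frac{h(x',y')-h(x',y)}\gamma,\qquad p_2=\frac{h(x',y')-h(x,y')}\gamma .$$
By (3.1), $\gamma>0$ and $0<p_1,p_2<1$.

Let $\bar u,\bar v$ be the sample means, $V_1=\bar u(1-\bar u)/(n_1-1)$ and $V_2=\bar v(1-\bar v)/(n_2-1)$. The mean of $(u_k-p_1)(u_{k'}-p_1)$ over $k\ne k'$ is $(\bar u-p_1)^2-V_1$, and similarly for $v$. Thus any kernel of the form (3.2) gives
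$$\hat\sigma_N^2=\gamma^2\big[V_2(\bar u-p_1)^2+V_1(\bar v-p_2)^2-V_1V_2\big].\tag{3.3}$$
This is negative when $(\bar u,\bar v)$ is close to $(p_1,p_2)$.

The main step is to show that there is no other obstruction. Regard the observations as the vertices of a graph and the compared pairs as its edges. A weighted 4-cycle is a checkerboard if both weights of one pair of opposite edges exceed both weights of the other pair.

**Proposition 3.2.** *Let the edges of a finite complete graph, or of a finite complete bipartite graph, carry real weights $w_e$ with sum zero. If no 4-cycle is a checkerboard, then*
$$D(w)=\sum_{\{e,f\}:\ e\cap f=\emptyset}w_ew_f\le0 .$$

By (2.3), the bipartite case states that $Q_3^2\le Q_1^2+Q_2^2$ for every matrix whose $2\times2$ submatrices have saddle points. The proof is given in Sect. 7.1.

### 3.2 Two samples

**Theorem 3.3.** *For any kernel $h$, the following statements are equivalent.*

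1. *A non-negative unbiased estimator of $\sigma_N^2$ exists for all $n_1,n_2\ge2$.*
2. *$\hat\sigma_N^2\ge0$ for all samples of all sizes $n_1,n_2\ge2$.*
3. *$h$ is a saddle kernel.*
4. *For all $F_1,F_2$ with $0<\operatorname{Var}(h_{11})<\infty$, the statistic $(\hat\theta-\theta)/\sigma_N$ converges in distribution to $N(0,1)$ as $m\to\infty$.*

*If they hold, then for all $F_1,F_2$ as in Statement 4, $E|\hat\sigma_N^2/\sigma_N^2-1|\to0$ and $(\hat\theta-\theta)/\hat\sigma_N$ is asymptotically standard normal. No condition on $n_1/n_2$ is needed.*

The next theorem describes what happens for all other kernels.

**Theorem 3.4.** *Let $h$ have a checkerboard. Consider the distributions on its four points, with $\pi_1=P(u=1)$ and $\pi_2=P(v=1)$, and let $m\to\infty$.*

1. *For $(\pi_1,\pi_2)=(p_1,p_2)$, with independent standard normal $Z_1,Z_2$,*
$$\Big(\frac{\hat\theta-\theta}{\sigma_N},\ \frac{\hat\sigma_N^2}{\sigma_N^2}\Big)\xrightarrow{\ d\ }\big(Z_1Z_2,\ Z_1^2+Z_2^2-1\big).$$
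*Hence $P(\hat\sigma_N^2<0)\to1-e^{-1/2}$, and no non-negative unbiased estimator exists once $m$ is large enough.*
2. *Every sequence of non-negative estimators $\tilde\sigma_N^2$ satisfies*
$$\liminf\ n_1n_2\sup_{\pi_1,\pi_2}\big|E(\tilde\sigma_N^2)-\sigma_N^2\big|>0 .$$

The proofs are given in Sects. 7.2 and 7.3.

**Remarks 3.1.**

1. Statement 2 of Theorem 3.4 shows that the order $1/(n_1n_2)$ of the bias of the DeLong estimator cannot be improved uniformly unless $h$ is a saddle kernel.

2. For kernels with values in $\mathbb R^d$, an unbiased and non-negative definite estimator of $\operatorname{Cov}(\hat\theta)$ exists for all sample sizes if and only if the segments $[h(x,y),h(x',y')]$ and $[h(x,y'),h(x',y)]$ always intersect. Indeed, two segments are disjoint exactly when a linear functional separates them strictly.

3. In contrast to the lower bound, the upper bound $\hat\sigma_N^2\le\hat\theta(1-\hat\theta)/(m-1)$ of Brunner and Konietschke (2024) holds for every kernel with values in $[0,1]$. Given the data, let $S$ be the sum of the kernel over $m$ disjoint pairs chosen at random. Then
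$$m^2\hat\theta^2\le E(S^2)\le m\hat\theta+m(m-1)(\hat\theta^2-\hat\sigma_N^2),$$
which is the bound.

4. The two-way cluster-robust variance of Cameron et al. (2011) for the mean of an array is $(Q_1^2+Q_2^2-Q_3^2)/(n_1n_2)^2$. It is therefore non-negative for all arrays without checkerboards.

5. Let $n_1=n_2=n$, $H=(h_{k\ell})$, and let $J$ be the matrix of ones. The zeros $z_j$ of the permanent $\operatorname{per}(zJ-H)$ satisfy $\sum_j(z_j-\hat\theta)^2=n(n-1)\hat\sigma_N^2$. The results of Brändén et al. (2011) show that these zeros are real for the types (a) and (b) of Sect. 3.1. They need not be real for saddle kernels. The matrix with rows $(1,1,3)$, $(0,2,2)$, $(3,2,3)$ has no checkerboard, but its polynomial $2(3z^3-17z^2+30z-17)$ has only one real zero.

### 3.3 One sample and several samples

For a symmetric kernel and one sample of size $n\ge4$, let $\hat\theta$ be the mean over all pairs of distinct observations. As in (2.2), the unbiased variance estimator is $\hat\theta^2$ minus the mean product over disjoint pairs.

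**Theorem 3.5.** *A symmetric kernel $h$ is a saddle kernel if and only if this estimator is non-negative for all samples and all kernels $\psi\circ h$ with $\psi$ non-decreasing.*

*Proof.* If $h$ is a saddle kernel, so is $\psi\circ h$. The estimator is a negative multiple of $D(w)$ on the complete graph, so Proposition 3.2 applies.

Conversely, take the four points of a checkerboard as the sample, and let $\psi$ be an indicator which separates the two sides of (3.1). The three ways of pairing the points give the values $(1,1)$, $(0,0)$ and $(s,t)\in\{0,1\}^2$. The estimator equals $(2+s+t)^2/36-(1+st)/3<0$. ∎

Now consider $a\ge3$ independent samples and a kernel $h(x_1,\dots,x_a)$. Let $\hat\theta$ be its mean over all $n_1\cdots n_a$ tuples, and let $\hat\sigma_N^2(h)$ be $\hat\theta^2$ minus the mean product over tuples which differ in every index.

Let $\bar h$ arise from $h$ by averaging the last argument over sample $a$. For tuples $z,z'$ from the other samples, let $s(z,z')$ be the empirical covariance, with divisor $n_a-1$, of $h(z,X_{ak})$ and $h(z',X_{ak})$. The mean of $h(z,X_{ak})h(z',X_{a\ell})$ over $k\ne\ell$ is $\bar h(z)\bar h(z')-s(z,z')/n_a$. Hence
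$$\hat\sigma_N^2(h)=\hat\sigma_N^2(\bar h)+\bar s/n_a,\tag{3.4}$$
where $\bar s$ is the mean of $s(z,z')$ over disjoint $z,z'$.

If $h$ is monotone in $x_a$, then $\bar s\ge0$ by Chebyshev's sum inequality. This is the simplest case of the negative association of sampling without replacement (Joag-Dev and Proschan, 1983).

A *reduced kernel* is obtained by averaging all but two arguments of $h$ over arbitrary finite samples.

**Theorem 3.6.** *If a non-negative unbiased variance estimator exists for all sample sizes, then all reduced kernels are saddle kernels. If $h$ is monotone in $x_3,\dots,x_a$, it is also sufficient that the reduced kernels in $(x_1,x_2)$ are saddle kernels. In particular, the estimator exists if $h$ is monotone in all arguments but one.*

*Proof.* Let $h^*$ be a reduced kernel. Repeat each observation of the averaged samples $r$ times and apply (3.4) to these samples in turn. The covariances remain bounded, so $\hat\sigma_N^2(h)\to\hat\sigma_N^2(h^*)$ as $r\to\infty$. Necessity follows from Lemma 2.1 and Theorem 3.3.

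Averaging preserves monotonicity in the remaining arguments. In the monotone case, (3.4) therefore gives $\hat\sigma_N^2(h)\ge\hat\sigma_N^2(h^*)\ge0$, where $h^*$ is averaged over the observed samples $3,\dots,a$. ∎

## 4 Application to statistics from the literature

In this section we call a statistic *non-negatively estimable* if its variance has a non-negative unbiased estimator for all sample sizes. Table 1 gives an overview.

### Gehan-Mantel statistic and win statistics

A comparison rule consists of disjoint sets $W,L\subset\mathcal X_1\times\mathcal X_2$ of wins and losses. All other pairs are ties. For $\lambda>0$ let $h_\lambda=1_W-\lambda1_L$, so that $h_1$ gives the net benefit.

We speak of an *interval rule* if there are non-empty real intervals $I_x$ and $J_y$ such that
$$(x,y)\in W\iff I_x<J_y,\qquad (x,y)\in L\iff J_y<I_x .$$
Here $I<J$ means that every point of $I$ is smaller than every point of $J$. This is the rule of Gehan (1965) and Mantel (1967) for right-, left- and interval-censored data. A threshold of clinical relevance for a single outcome is included by lengthening the intervals.

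**Theorem 4.1.** *Let $\lambda>0$. The statistic with kernel $h_\lambda$ is non-negatively estimable if and only if the rule is an interval rule on every finite set of outcomes.*

The proof is given in Sect. 7.4. Its combinatorial part is essentially the description of interval digraphs by Sen et al. (1989).

Non-negativity holds for all $\lambda>0$ on the same data. For an interval rule it therefore extends to the delta-method variance of the win ratio, computed from the unbiased covariance estimator of wins and losses.

### DeLong and O'Brien statistics

For observations in $\mathbb R^d$, consider kernels of the form
$$h(x,y)=\phi\big(c(x_1,y_1),\dots,c(x_d,y_d)\big).$$

**Theorem 4.2.** *If such a statistic is non-negatively estimable, then the restriction of $\phi$ to $\{0,1\}^d$ depends on at most one coordinate.*

The proof is given in Sect. 7.5. On untied data, only affine functions of a single Mann-Whitney statistic remain. In particular, the difference of two correlated ROC areas (DeLong et al., 1988) and the sum of Mann-Whitney statistics underlying the test of O'Brien (1984) are not non-negatively estimable.

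The same holds for the Mann-Whitney statistic when both samples consist of clusters of size two. To see this, let every cluster have one negative and one positive member. The kernel is then $[1+c(x_1,y_1)+c(x_2,y_2)]/4$. If only one sample is clustered, the kernel is monotone in the other argument, and the estimator exists.

### Wilcoxon and Kendall statistics

The signed-rank kernel $c(-x,y)$ is symmetric and monotone, so Theorem 3.5 applies. Kendall's concordance indicator has a checkerboard at $(1,3),(2,4),(3,1),(4,2)$. For this sample the unbiased estimate is $-2/9$.

### Relative effects in factorial designs

For $a$ independent real samples, let $\hat\theta_{ij}$ be the Mann-Whitney statistic with kernel $c(x_i,x_j)$, and put $\hat\theta_{ii}=\frac12$. Since $\hat\theta_{ji}=1-\hat\theta_{ij}$, every linear combination can be written, up to a constant, as
$$T=\sum_{i\to j}\beta_{ij}\hat\theta_{ij},\qquad\beta_{ij}>0,$$
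with at most one arrow between any two samples.

**Theorem 4.3.** *$T$ is non-negatively estimable if and only if there are no three consecutive arrows $g\to i\to j\to k$, where $k=g$ is permitted.*

The estimated relative effects are $\hat p_i=\sum_j\omega_j\hat\theta_{ji}$ with positive weights $\omega_j$. The choice $\omega_j=n_j/\sum_rn_r$ corresponds to ranks, and $\omega_j=1/a$ to pseudo-ranks (Brunner et al., 2017). We have
$$\sum_i\gamma_i\omega_i\hat p_i=\text{const}+\sum_{i<j}\omega_i\omega_j(\gamma_j-\gamma_i)\hat\theta_{ij}.\tag{4.1}$$
The arrows point from smaller to larger $\gamma_i$. Thus a contrast of unweighted effects is non-negatively estimable if and only if its coefficients take at most three distinct values. This covers all pairwise differences, and all main effects and interactions in two-level factorial designs.

For the whole covariance matrix, the answer does not depend on the sample sizes.

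**Theorem 4.4.** *Fix $n_1,\dots,n_a\ge2$ and positive weights. The covariance matrix of $(\hat p_1,\dots,\hat p_a)'$ has an unbiased and non-negative definite estimator if and only if $a\le3$.*

Both theorems are proved in Sect. 7.6.

**Table 1.** Existence of a non-negative (definite) unbiased variance estimator for all sample sizes.

| Statistic | Estimator exists |
|---|---|
| Mann-Whitney, with or without ties | yes |
| Gehan-Mantel, arbitrary interval censoring | yes |
| Net benefit for censored prioritized outcomes (Sect. 5.1) | no |
| Sum or difference of two correlated ROC areas | no |
| Mann-Whitney, one sample clustered | yes |
| Mann-Whitney, both samples clustered | no |
| Signed-rank U-statistic | yes |
| Kendall's tau | no |
| Vector of many-to-one Mann-Whitney statistics | yes |
| Vector of all pairwise Mann-Whitney statistics | iff $a=2$ |
| Vector of relative effects | iff $a\le3$ |
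| Jonckheere-Terpstra | iff $a\le3$ |
| Estimator of $P(X_1<\dots<X_a)$ (Sect. 5.2) | iff $a\le3$ |

## 5 Examples

### 5.1 Prioritized outcomes

Under the rule of Pocock et al. (2012), patients are compared by time to death. If censoring leaves this undecided, they are compared by time to hospitalization. Consider the following histories.

| Patient | Hospitalized at | End of observation |
|---|---|---|
| $x$ | 4 | death at 6 |
| $x'$ | 2 | censored at 5 |
| $y$ | 1 | death at 7 |
| $y'$ | 3 | censored at 5 |

Then $y$ wins against $x$ and loses against $x'$, while $y'$ wins against $x'$ and loses against $x$. This is a checkerboard with $p_1=p_2=\frac12$.

Suppose both histories in each group have probability $\frac12$ and $n_1=n_2=10$. By (3.3), $\hat\sigma_N^2<0$ exactly when $\bar u$ and $\bar v$ both lie in $\{0.4,0.5,0.6\}$. This has probability $(21/32)^2\approx0.43$.

### 5.2 Four samples

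Let $n_1=\dots=n_4=2$, and let the sample labels in the ordered pooled data be $2,1,1,3,2,4,4,3$. For the contrast $-2\hat p_1-\hat p_2+\hat p_3+2\hat p_4$ of unweighted effects, the unbiased variance estimate is $-1/64$.

The kernel $1\{x_1<x_2<x_3\}$ of the volume under the ROC surface is monotone in $x_1$ and $x_3$, so Theorem 3.6 gives non-negativity. For $1\{x_1<x_2<x_3<x_4\}$ and the labels $1,2,3,4,1,2,3,4$, the estimate is $(5/16)^2-1/8=-7/256$. Further samples can be placed in order above these four without changing this value.

## 6 Discussion

We set out to find which statistics share the non-negativity of Bamber's estimator. For two samples the answer depends only on the order of the kernel values in $2\times2$ tables. It is also the answer to a seemingly unrelated question, namely which of these statistics are always asymptotically normal. A checkerboard produces both negative variance estimates and a non-normal limit, and without checkerboards neither can occur.

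In practice, (2.3) can be used without truncation for a single outcome under arbitrary interval censoring, for many-to-one comparisons, and for up to three samples. For censored prioritized outcomes, correlated ROC areas and the relative effects of four or more samples, no estimator can always be both unbiased and non-negative.

The criterion is complete for two-sample kernels with one argument from each sample. For several samples it is complete when at most two arguments are non-monotone, and for linear combinations of Mann-Whitney statistics. We do not know whether the necessary condition of Theorem 3.6 is sufficient for every kernel. Kernels of higher degree are not treated here.

## 7 Appendix

### 7.1 Proof of Proposition 3.2

Let $\mathcal K$ be the set of weightings with sum zero, with $|w_e|\le1$ and without checkerboards. Since checkerboards are defined by strict inequalities, $\mathcal K$ is compact. Among the maximizers of $D$ on $\mathcal K$, choose one, $w$, with the smallest $\sum_ew_e^2$. We show that $w=0$. The proposition then follows by scaling.

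Suppose $w\ne0$. Define the *range* of a vertex as the difference between the largest and the smallest weight of its edges. The graph is connected and the weights are not all equal, so some range is positive.

Choose a vertex $v$ whose range is largest among all vertices. In the bipartite case, both sides compete. Let $\alpha<\beta$ be the extreme weights at $v$, and put
$$A=\{a:w_{va}=\alpha\},\qquad B=\{b:w_{vb}=\beta\}.$$

**Step 1.** *If $a\in A$, $b\in B$, and $x\ne v$ is a common neighbour of $a$ and $b$, then $w_{bx}\ge w_{ax}$.*

The range of $b$ is at most $\beta-\alpha$ and $w_{vb}=\beta$, so $w_{bx}\ge\alpha$. Likewise $w_{ax}\le\beta$. If $w_{bx}<w_{ax}$, then
$$\min\{w_{vb},w_{ax}\}=w_{ax}>w_{bx}=\max\{w_{va},w_{bx}\}.$$
The cycle $v,b,x,a$ would then be a checkerboard.

**Step 2.** Obtain $w'$ from $w$ by raising each $w_{va}$, $a\in A$, by $\varepsilon/|A|$ and lowering each $w_{vb}$, $b\in B$, by $\varepsilon/|B|$. *For small $\varepsilon>0$ we have $w'\in\mathcal K$.*

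The sum is unchanged. For small $\varepsilon$, the operation truncates the weights at $v$ to an interval $[\alpha',\beta']\subset[\alpha,\beta]$, so the bounds are preserved.

A checkerboard of $w'$ must pass through $v$. Of its two edges at $v$, one, $vs$, belongs to the larger pair and the other, $vt$, to the smaller pair. Then $w'_{vs}>w'_{vt}\ge\alpha'$, so $vs$ was not raised. Similarly $w'_{vt}<w'_{vs}\le\beta'$, so $vt$ was not lowered. Hence the same cycle is a checkerboard of $w$, which is impossible.

**Step 3.** *We have $D(w')\ge D(w)$.*

Let $S_u$ be the total weight of the edges disjoint from $vu$. All changed edges contain $v$, so no two of them are disjoint. Therefore
$$D(w')-D(w)=\frac{\varepsilon}{|A||B|}\sum_{a\in A}\sum_{b\in B}(S_a-S_b).$$
In both types of graph, $a$ and $b$ have the same neighbours apart from each other. Thus
$$S_a-S_b=\sum_x(w_{bx}-w_{ax}),$$
where $x$ runs over their common neighbours other than $v$. This is non-negative by Step 1.

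So $w'$ is also a maximizer. But
$$\sum_e(w'_e)^2-\sum_ew_e^2=-2\varepsilon(\beta-\alpha)+O(\varepsilon^2)<0$$
for small $\varepsilon$, which contradicts the choice of $w$. ∎

### 7.2 Proof of Theorem 3.4

Let $Z_N$ be the vector with components
$$Z_{1N}=\frac{\sqrt{n_1}(\bar u-p_1)}{\sqrt{p_1(1-p_1)}},\qquad Z_{2N}=\frac{\sqrt{n_2}(\bar v-p_2)}{\sqrt{p_2(1-p_2)}} .$$
With $\nu_i=\pi_i(1-\pi_i)/n_i$, formulas (2.1) and (3.2) give
$$\sigma_N^2(\pi)=\gamma^2\big[\nu_2(\pi_1-p_1)^2+\nu_1(\pi_2-p_2)^2+\nu_1\nu_2\big].\tag{7.1}$$
For $\pi=p$ we have $(\hat\theta-\theta)/\sigma_N=Z_{1N}Z_{2N}$ and $V_i/\nu_i\to1$ in probability. Statement 1 follows from (3.3), the central limit theorem, $P(\chi_2^2<1)=1-e^{-1/2}$ and Lemma 2.1.

Suppose Statement 2 fails, so that the scaled bias tends to zero along a subsequence. Define non-negative measures on $\mathbb R^2$ by
$$M_N(C)=E_p\big[\tilde\sigma_N^2\,1\{Z_N\in C\}\big]\big/\sigma_N^2(p).$$
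Fix $\mu\in\mathbb R^2$. Tilting the law of the data by $\exp(\mu'Z_N)$ gives success probabilities $\pi_i$ with
$$\frac{\sqrt{n_i}(\pi_i-p_i)}{\sqrt{p_i(1-p_i)}}\to\mu_i .$$
Since $n_1n_2\sigma_N^2(p)$ is a positive constant, (7.1) yields along the subsequence
$$\int e^{\mu'z}dM_N(z)=E_p\big(e^{\mu'Z_N}\big)\frac{E_\pi(\tilde\sigma_N^2)}{\sigma_N^2(p)}\longrightarrow e^{|\mu|^2/2}(1+|\mu|^2).$$
By the continuity theorem for moment generating functions, the limit is the Laplace transform of a non-negative measure. It is also the Laplace transform of $(|z|^2-1)\varphi(z)$, where $\varphi$ is the standard bivariate normal density. This function is negative on the open unit disc, which contradicts the uniqueness of Laplace transforms. ∎

### 7.3 Proof of Theorem 3.3

Statements 1 and 2 are equivalent by Lemma 2.1. Statement 3 implies Statement 2 by (2.3) and Proposition 3.2. By Theorem 3.4, each of Statements 2 and 4 implies Statement 3, since $Z_1Z_2$ is not normal. It remains to deduce Statement 4 and the final assertions from Statement 2.

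**Non-degeneracy.** We show that $\sigma_1^2=\sigma_2^2=0$ forces $\operatorname{Var}(h_{11})=0$. We may assume $\theta=0$. For $F_1$-almost all $x$, the function $h(x,\cdot)$ is then square integrable with mean zero.

Take two such points $x,x'$ as the first sample, and $n$ independent observations from $F_2$ as the second. Let $\bar h_1,\bar h_2$ be the means and $s$ the empirical covariance of the two rows of kernel values. By (2.2),
$$0\le n\hat\sigma_N^2=\frac n4(\bar h_1-\bar h_2)^2+s .$$
As $n\to\infty$, the right-hand side converges in distribution to $\tau^2Z^2+K(x,x')$. Here $\tau\ge0$, $Z$ is standard normal, and
$$K(x,x')=\int h(x,y)h(x',y)\,dF_2(y).$$
Hence $K(x,x')\ge0$. Since $\iint K\,dF_1dF_1=\sigma_2^2=0$, the function $K$ vanishes almost everywhere. For every measurable set $A$ it follows that
$$\int\Big(\int_Ah(x,y)\,dF_1(x)\Big)^2dF_2(y)=\int_A\int_AK\,dF_1dF_1=0 .$$
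So $h$ integrates to zero over all rectangles and vanishes almost everywhere.

**Asymptotic normality.** If $\operatorname{Var}(h_{11})>0$, we now have
$$n_1n_2\sigma_N^2\ge m(\sigma_1^2+\sigma_2^2)\to\infty.\tag{7.2}$$
The contribution of $g_{12}$ to $\hat\theta$ has variance $\sigma_{12}^2/(n_1n_2)=o(\sigma_N^2)$. The rest of $\hat\theta-\theta$ is the sum of two independent sample means, each of which is almost surely zero or asymptotically normal. This proves Statement 4.

**Consistency.** Let $s_1^2$ be the empirical variance of the row means of $(h_{k\ell})$, so that
$$\frac{Q_1^2}{d_N}=\frac{n_2}{n_2-1}\cdot\frac{s_1^2}{n_1}.$$
Up to a common term, the $k$th row mean is $g_1(X_{1k})+e_k$ with $E(e_k^2)=\sigma_{12}^2/n_2$. The triangle inequality and the law of large numbers give
$$s_1=\sigma_1(1+o_P(1))+O_P(n_2^{-1/2}).$$
By (7.2), $Q_1^2/d_N=\sigma_1^2/n_1+o_P(\sigma_N^2)$, and the same argument applies to $Q_2^2$. Also $E(Q_3^2)\le n_1n_2\operatorname{Var}(h_{11})$, so $Q_3^2/d_N=o_P(\sigma_N^2)$.

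Thus $Y_N=\hat\sigma_N^2/\sigma_N^2\to1$ in probability, and Slutsky's theorem applies to the studentized statistic. Since $Y_N\ge0$ and $E(Y_N)=1$, we obtain $E|Y_N-1|=2E(1-Y_N)_+\to0$. ∎

### 7.4 Proof of Theorem 4.1

The non-trivial level sets of $h_\lambda$ are $W$ and the complement of $L$. By Theorem 3.3, it suffices to show that on finite sets the interval rules are exactly the rules for which $W$ and $L$ are Ferrers relations.

Consider an interval rule. Suppose $I_x<J_y$ and $I_{x'}<J_{y'}$, while neither $I_x<J_{y'}$ nor $I_{x'}<J_y$. Then there are points $s\in I_x$, $t\in J_y$, $s'\in I_{x'}$ and $t'\in J_{y'}$ with $s<t\le s'<t'\le s$, which is impossible. So $W$ is a Ferrers relation, and so is $L$ by symmetry.

Conversely, let $W$ and $L$ be disjoint Ferrers relations on finite sets. Introduce symbols $l_x,r_x,l_y,r_y$ for the left and right endpoints, and draw the following arcs:

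- $l_x\to r_x$ and $l_y\to r_y$;
- $r_x\to l_y$ if $(x,y)\in W$ (a win arc), and $l_y\to r_x$ otherwise;
- $r_y\to l_x$ if $(x,y)\in L$ (a loss arc), and $l_x\to r_y$ otherwise.

Suppose there is a directed cycle, and take a shortest one. Left and right symbols alternate on it, so every second arc is a win or loss arc. If it contained two win arcs $r_x\to l_y$ and $r_{x'}\to l_{y'}$, the Ferrers property would supply $r_x\to l_{y'}$ or $r_{x'}\to l_y$, and hence a shorter cycle. The same holds for loss arcs.

There are no cycles of length two. So the cycle has the form $r_x\to l_y\to r_{y'}\to l_{x'}\to r_x$. This forces $y'=y$ and $x'=x$, and then $(x,y)\in W\cap L$, a contradiction.

Hence the symbols can be given distinct real values which increase along all arcs. The intervals $[l_x,r_x]$ and $[l_y,r_y]$ represent the rule. ∎

### 7.5 Proof of Theorem 4.2

Suppose $\phi$ depends on at least two coordinates on $\{0,1\}^d$. Then so does $f=1\{\phi>t\}$ for some $t$. Otherwise all non-trivial level sets would be half-cubes. Being nested, they would coincide, and $\phi$ would depend on one coordinate only.

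Choose $\xi,\eta\in\{0,1\}^d$ which differ in exactly one coordinate, and $\xi',\eta'$ which differ in exactly one other coordinate, such that
$$f(\xi)=f(\xi')=1,\qquad f(\eta)=f(\eta')=0 .$$
In each coordinate, the array with rows $(\xi,\eta)$ and $(\eta',\xi')$ has a constant row. Every $2\times2$ array of zeros and ones with a constant row is the matrix of counts of four distinct real numbers: place the observation of the constant row below or above the other three, and order those three as the other row requires.

Doing this in every coordinate gives a checkerboard, and Theorem 3.3 applies. ∎

### 7.6 Proofs of Theorems 4.3 and 4.4

Suppose there are no three consecutive arrows. Then every arrow starts at a sample without incoming arrows or ends at a sample without outgoing arrows. The kernel of $T$ is monotone in the arguments of these samples. By (3.4), averaging them out does not increase $\hat\sigma_N^2$. What remains is a sum of functions of single arguments. Its estimator is a sum of empirical variances divided by sample sizes, and is non-negative.

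Now suppose $g\to i\to j\to k$. Let $x_i\in\{1,4\}$ and $x_j\in\{3,6\}$, with $u=1\{x_i=4\}$ and $v=1\{x_j=3\}$. Let a fraction $\varepsilon$ of sample $g$ equal $2$ and a fraction $\varepsilon$ of sample $k$ equal $5$. Set all other observations outside the samples $i,j$ equal to $0$. The reduced kernel in $(x_i,x_j)$ is
$$\text{const}+\varepsilon\beta_{gi}\,u+\varepsilon\beta_{jk}\,v-\beta_{ij}\,uv.\tag{7.3}$$
For small rational $\varepsilon>0$, its values at $(1,0)$ and $(0,1)$ exceed those at $(0,0)$ and $(1,1)$. This is a checkerboard, and Theorem 3.6 completes the proof of Theorem 4.3.

If $a\le3$, no combination (4.1) has three consecutive arrows. Hence all quadratic forms of the unbiased covariance estimator are non-negative.

If $a\ge4$, use the above data with $(g,i,j,k)=(1,2,3,4)$ and $\varepsilon=1$. Let exactly one observation have $u=1$ and exactly one have $v=1$. The coefficients $\gamma_i$ in (4.1) can be chosen so that $\beta_{12}=1/n_3$, $\beta_{23}=1$ and $\beta_{34}=1/n_2$. Then (7.3) equals $\text{const}-(u-\bar u)(v-\bar v)$.

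All other samples are constant, so (3.3) and (3.4) give
$$\hat\sigma_N^2=-\frac1{n_2^2n_3^2}<0 .$$
By Lemma 2.1, no unbiased and non-negative definite estimator exists. ∎
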